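# ASYMPTOTICS OF MINIMUM INCREMENTAL CODING LENGTH VIA COMPARISON OF TWO MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wright, Ma, Tao, Lin and Shum that the minimum incremental coding length (MICL) classifier converges to a regularized Gaussian MAP rule with a reward for effective dimension. The main part of the coding length is the minimum of a sum with one term per sample. Its increment therefore lies between the costs of the test sample under the models fitted with and without that sample. Both models have the same limit, and the theorem follows by continuity. The proof uses no derivative, series expansion or covariance update formula. It assumes only second moments and allows singular covariances. The same comparison gives the $m^{-1/2}$ convergence rate, and convergence to MAP under a weaker condition on a vanishing distortion.

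**Key words.** Classification, Lossy Coding, Log-Determinant, Effective Dimension, MAP.

## 1. Introduction.

A natural way to classify a vector $x\in\mathbb R^n$ is to append it to the training data of each class in turn, and to choose the class whose description grows least. Wright, Ma, Tao, Lin and Shum [8] developed this idea into the MICL classifier, using the lossy coding length of [6]. Their main result, [8, Theorem 3.1], identifies its large-sample limit. The limit is a regularized discriminant rule of the kind studied by Friedman [4], with an extra term that favors classes of higher effective dimension.

**1.1. Issues with Expanding the Coding Length.** The coding length of $k$ samples is roughly $k$ times a log-determinant. A new sample moves the log-determinant by an amount of order $1/k$, so a direct approach must find the exact coefficient of this change. The proof in [8, Appendix A] writes the new covariance as a rank-one update of a rescaled old one and expands in a Taylor series. It controls the remainder through a formula for the partial derivatives of $\ln\det$ of all orders. A separate limit, taken eigenvalue by eigenvalue, produces the dimension term.

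**1.2. A Comparison Principle for Increments.** The increment of a minimum can be bounded without being computed. If $\hat\theta$ minimizes a function $J$ and $\theta'$ minimizes $J+\ell$, then

$$
\ell(\theta')\;\le\;\min(J+\ell)-\min J\;\le\;\ell(\hat\theta). \tag{1.1}
$$

The left inequality is $\min J\le J(\theta')$, and the right one is $\min(J+\ell)\le J(\hat\theta)+\ell(\hat\theta)$. We will take $J$ to be the cost of the training data and $\ell$ the cost of the test sample. Neither bound then carries a factor $k$. It is enough to know that $\hat\theta$ and $\theta'$ have the same limit, however slowly they approach it.

**1.3. Contributions of this Paper.** We prove [8, Theorem 3.1] in full from (1.1), the inequality $\ln t\le t-1$ and the strong law of large numbers. No result of [8] is used. The argument also recovers the two refinements that [8] draws from its expansion: the convergence rate, and the MAP limit when the distortion tends to zero.

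**1.4. Organization of this Paper.** Section 2 defines the classifier and the cost $\ell$. Earlier work is discussed in Section 2.3, once this notation is available. Section 3 states the results. Appendix A contains the whole proof of the main theorem, and Appendices B and C prove the refinements.

## 2. Basic Ideas and Definitions.

**2.1. Minimum Incremental Coding Length.** Fix a distortion $\varepsilon>0$ and put $\lambda=\varepsilon^2/n$. Sets of samples are counted with multiplicity. For a set $\mathcal Z$ of $k\ge2$ vectors in $\mathbb R^n$, write $\hat\theta(\mathcal Z)=(\hat\mu,\hat\Sigma)$, where

$$
\hat\mu=\frac1k\sum_{z\in\mathcal Z}z,\qquad 
\hat\Sigma=\frac1{k-1}\sum_{z\in\mathcal Z}(z-\hat\mu)(z-\hat\mu)^T .
$$

The coding length of $\mathcal Z$ is

$$
L_\varepsilon(\mathcal Z)=\frac{k+n}{2}\log_2\det\big(I+\hat\Sigma/\lambda\big)+\frac n2\log_2\big(1+\|\hat\mu\|^2/\varepsilon^2\big). \tag{2.1}
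$$

Given training pairs $(x_i,y_i)\in\mathbb R^n\times\{1,\dots,K\}$ for $i=1,\dots,m$, let $\mathcal X_j=\{x_i:y_i=j\}$ and $\hat\pi_j=|\mathcal X_j|/m$. An *MICL label* of $x$ is any $j$ that minimizes

$$
\delta L_\varepsilon(x,j)=L_\varepsilon(\mathcal X_j\cup\{x\})-L_\varepsilon(\mathcal X_j)-\log_2\hat\pi_j. \tag{2.2}
$$

**2.2. The Cost of One Sample.** A *model* is a pair $\theta=(a,S)$ consisting of a vector $a\in\mathbb R^n$ and a symmetric positive semidefinite matrix $S$. Its *effective dimension* is $D_\varepsilon(S)=\operatorname{tr}\big(S(S+\lambda I)^{-1}\big)$. Define the cost of $x$ under $\theta$ by

$$
\ell(x\,|\,\theta)=(x-a)^T(S+\lambda I)^{-1}(x-a)+h(S),\qquad h(S)=\ln\det(I+S/\lambda)-D_\varepsilon(S). \tag{2.3}
$$

Since $\lambda>0$, this is continuous in $\theta$, even where $S$ is singular. If $\mathcal L_G(\cdot\,|\,a,C)$ denotes the natural logarithm of the $\mathcal N(a,C)$ density, the definition reads

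$$
\ell(x\,|\,\theta)=-2\mathcal L_G(x\,|\,a,S+\lambda I)-D_\varepsilon(S)-n\ln(2\pi\lambda). \tag{2.4}
$$

**2.3. Relationship to Existing Arguments.** The limit theorem and its rate are due to [8], and we know of no other published proof. That proof can be shortened by replacing its derivative lemma with Jacobi's formula or the matrix determinant lemma. One must still derive the exact covariance update and find its first-order effect on the determinant. Our argument removes both steps and puts one elementary minimization, Lemma A.1, in their place.

The ingredients are classical. Inequality (1.1) is the one-step comparison behind the "follow the leader" and "be the leader" arguments of online learning [5]; see [2] for related loss bounds in exponential families. Lemma A.1 is a version of the usual Gaussian maximum likelihood calculation [1, Chapter 3]. The description of a ridge-regularized covariance as a penalized likelihood maximizer appears in Warton [7]. Comparing maximized likelihoods after appending the test sample to each class is the likelihood ratio rule of discriminant analysis [1, Chapter 6]. A different variational form of the coding rate is used in [3] to speed up training.

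What we add is the observation that (2.1), with its particular normalization, is such a minimum up to a term whose increment vanishes. The cost of one sample in that minimum is already the limiting discriminant, including the dimension term.

## 3. Analysis of MICL.

Let the training pairs be independent copies of $(X,Y)$. Assume that each class has $\pi_j=P[Y=j]>0$ and finite second moments. Put $\mu_j=\mathbb E[X\,|\,Y=j]$, $\Sigma_j=\operatorname{Cov}(X\,|\,Y=j)$ and $\theta_j=(\mu_j,\Sigma_j)$. The class distributions need not be Gaussian, and $\Sigma_j$ may be singular.

**3.1. Asymptotic Behavior and Convergence Rate.** Define

$$
s_j(x)=\mathcal L_G\Big(x\,\Big|\,\mu_j,\Sigma_j+\frac{\varepsilon^2}{n}I\Big)+\ln\pi_j+\frac12D_\varepsilon(\Sigma_j) \tag{3.1}
$$

and

$$
\delta L^\infty_\varepsilon(x,j)=\frac{\ell(x\,|\,\theta_j)-2\ln\pi_j}{2\ln2}
=-\frac{s_j(x)}{\ln 2}-\frac n2\log_2(2\pi\lambda), \tag{3.2}
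$$

where the second equality is (2.4). Thus minimizing $\delta L_\varepsilon^\infty(x,j)$ over $j$ is the same as maximizing $s_j(x)$.

**THEOREM 3.1 (Asymptotic MICL [8]).** *With probability one, $\delta L_\varepsilon(x,j)\to\delta L^\infty_\varepsilon(x,j)$ as $m\to\infty$, simultaneously for all $x\in\mathbb R^n$ and all $j$. Consequently, for each $x$ and all sufficiently large $m$, every MICL label of $x$ maximizes $s_j(x)$.*

When the maximizer is unique, MICL therefore eventually returns $\arg\max_j s_j(x)$. When there is a tie, it eventually chooses among the tied classes. The proof is in Appendix A.

Fourth moments give a rate, proved in Appendix B.

**THEOREM 3.2 (Convergence Rate [8]).** *Fix $x$ and $j$, and suppose that $\mathbb E[\|X\|^4\,|\,Y=j]<\infty$. For every $\alpha\in(0,1)$ there are constants $c(\alpha)$ and $m_0(\alpha)$ such that, for each $m\ge m_0(\alpha)$, with probability at least $1-\alpha$,*

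$$
|\delta L_\varepsilon(x,j)-\delta L_\varepsilon^\infty(x,j)|\le c(\alpha)\,m^{-1/2}.
$$

As in [8], the constants depend on $x$, $\varepsilon$ and the distribution. Some lower bound on $m$ is needed, because (2.2) is undefined until the class has two samples.

**3.2. Relationship to MAP.** The dimension reward has a direct interpretation. Let $\Psi=\Sigma_j+\lambda I$ and $w\sim\mathcal N(0,\lambda I)$, so that $\mathbb E\|w\|^2=\varepsilon^2$. Since $D_\varepsilon(\Sigma_j)=n-\lambda\operatorname{tr}\Psi^{-1}$,

$$
\mathbb E\,\mathcal L_G(x+w\,|\,\mu_j,\Psi)+\ln\pi_j=s_j(x)-\frac n2 .
$$

Adding noise at the allowed distortion to the class gives the regularized covariance. Adding such noise to the test sample as well gives the dimension reward.

For nonsingular classes, it is remarked in [8] that MICL tends to the Gaussian MAP rule if $\varepsilon(m)\to0$ and $m^{1/4}\varepsilon(m)\to\infty$. Appendix C shows that a weaker condition suffices.

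**PROPOSITION 3.3 (Vanishing Distortion).** *Suppose that every $\Sigma_j$ is nonsingular, that $\varepsilon=\varepsilon(m)\to0$, and that $m\,\varepsilon(m)\to\infty$. With probability one, for each $x$ and all sufficiently large $m$, every MICL label of $x$ maximizes $\mathcal L_G(x\,|\,\mu_j,\Sigma_j)+\ln\pi_j$.*

## 4. Discussion.

MICL behaves like a penalized likelihood rule because the main part of its coding length is a minimized penalized negative log-likelihood. The log-determinant matters only in verifying this fact. The same proof applies to any coding length that is a minimum of a sum of continuous per-sample costs, plus a fixed continuous function of the minimizer. One needs only that the minimizers with and without the test sample converge to a common limit.

## Appendix A. Proof of Theorem 3.1.

We need one lemma, which expresses the main part of the coding length as a minimum.

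**LEMMA A.1.** *Let $\mathcal Z$ consist of $k\ge2$ vectors. Over all models $\theta=(a,S)$, the function*

$$
J_{\mathcal Z}(\theta)=\sum_{z\in\mathcal Z}(z-a)^T(S+\lambda I)^{-1}(z-a)+(k-1)\,h(S)
$$

*is minimized at $\hat\theta(\mathcal Z)=(\hat\mu,\hat\Sigma)$, with minimum $(k-1)\ln\det(I+\hat\Sigma/\lambda)$.*

*Proof.* Put $\Psi=S+\lambda I$ and $\hat\Psi=\hat\Sigma+\lambda I$. The mean minimizes a sum of squared distances in any inner product. So the sum over $z$ is smallest at $a=\hat\mu$, where it equals $(k-1)\operatorname{tr}(\Psi^{-1}\hat\Sigma)$. Let $t_1,\dots,t_n>0$ be the eigenvalues of $\Psi^{-1/2}\hat\Psi\Psi^{-1/2}$. Since $\hat\Sigma-S=\hat\Psi-\Psi$,

$$
\frac{J_{\mathcal Z}(\hat\mu,S)}{k-1}
=\operatorname{tr}\big(\Psi^{-1}(\hat\Psi-\Psi)\big)+\ln\det(\Psi/\lambda)
=\ln\det(\hat\Psi/\lambda)+\sum_{i=1}^n(t_i-1-\ln t_i).
$$

Each term of the last sum is nonnegative, and all of them vanish when $S=\hat\Sigma$. □

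*Proof of Theorem 3.1.* Write $k+n=(k-1)+(n+1)$ in (2.1). By the lemma,

$$
(2\ln2)\,L_\varepsilon(\mathcal Z)=\min J_{\mathcal Z}+G\big(\hat\theta(\mathcal Z)\big),
$$

where $G(a,S)=(n+1)\ln\det(I+S/\lambda)+n\ln(1+\|a\|^2/\varepsilon^2)$ is continuous and does not depend on $k$.

Let $\hat\theta=\hat\theta(\mathcal X_j)$ and $\theta'=\hat\theta(\mathcal X_j\cup\{x\})$. By (2.3), $J_{\mathcal X_j\cup\{x\}}=J_{\mathcal X_j}+\ell(x\,|\,\cdot)$. Hence, whenever $|\mathcal X_j|\ge2$, the comparison (1.1) gives

$$
\ell(x\,|\,\theta')\;\le\;(2\ln2)\,\delta L_\varepsilon(x,j)+2\ln\hat\pi_j-\big[G(\theta')-G(\hat\theta)\big]\;\le\;\ell(x\,|\,\hat\theta). \tag{A.1}
$$

By the strong law of large numbers, the following holds for every $j$ on one event of probability one: $\hat\pi_j\to\pi_j$, and the averages of $z$ and $zz^T$ over $\mathcal X_j$ tend to $\mu_j$ and $\Sigma_j+\mu_j\mu_j^T$. Since $|\mathcal X_j|\to\infty$, neither appending a fixed vector nor using the divisor $k-1$ changes these limits. On this event, therefore, $\hat\theta\to\theta_j$ and $\theta'\to\theta_j$ for every $x$.

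By continuity, the bracket in (A.1) tends to zero and both outer terms tend to $\ell(x\,|\,\theta_j)$. Thus $\delta L_\varepsilon(x,j)\to\delta L^\infty_\varepsilon(x,j)$. If $s_i(x)<s_j(x)$, then (3.2) shows that eventually $\delta L_\varepsilon(x,i)>\delta L_\varepsilon(x,j)$. There are finitely many classes, so eventually every MICL label maximizes $s_j(x)$. □

## Appendix B. Proof of Theorem 3.2.

Let $\varphi(z)=(1,z,zz^T)$ and $T_m=m^{-1}\sum_{z\in\mathcal X_j}\varphi(z)$. This is an average of $m$ independent copies of $\mathbf 1_{\{Y=j\}}\varphi(X)$. Let $T$ be their mean and $\sigma^2$ their total variance, which is finite by the fourth moment assumption. By Chebyshev's inequality, with probability at least $1-\alpha$,

$$
\|T_m-T\|\le\sigma/\sqrt{\alpha m}.
$$

We work on this event with $m$ large. The threshold on $m$ and all implied constants are deterministic. The first coordinate gives $\hat\pi_j-\pi_j=O(m^{-1/2})$, so in particular $|\mathcal X_j|\ge2$.

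If $(p,v,M)=m^{-1}\sum_{z\in\mathcal Z}\varphi(z)$, then

$$
\hat\theta(\mathcal Z)=\Big(\frac vp,\ \frac{M-vv^T/p}{p-1/m}\Big).
$$

Because $\pi_j>0$, the right side is a smooth function of $(p,v,M,1/m)$ near $(T,0)$, and its value at that point is $\theta_j$. The sets $\mathcal X_j$ and $\mathcal X_j\cup\{x\}$ correspond to $T_m$ and $T_m+\varphi(x)/m$. Smooth functions are locally Lipschitz, so

$$
\hat\theta-\theta_j=O(m^{-1/2}),\qquad \theta'-\hat\theta=O(m^{-1}).
$$

The formulas for $\ell(x\,|\,\cdot)$ and $G$ are smooth on the open set where $S+\lambda I\succ0$, which contains $\theta_j$. Hence (A.1) yields

$$
(2\ln2)\,\delta L_\varepsilon(x,j)=\ell(x\,|\,\hat\theta)-2\ln\hat\pi_j+O(m^{-1})
=\ell(x\,|\,\theta_j)-2\ln\pi_j+O(m^{-1/2}). \tag{B.1}
$$

By (3.2), this is the claim. □

*The leading constant.* Write $\hat\theta=(\hat\mu_j,\hat\Sigma_j)$, $\Psi=\Sigma_j+\lambda I$ and $u=\Psi^{-1}(x-\mu_j)$. At $\theta_j$, the gradient of $\ell(x\,|\,a,S)$ in $a$ is $-2u$. Its gradient in $S$ is $\Psi^{-1}-\lambda\Psi^{-2}-uu^T=\Psi^{-1}\Sigma_j\Psi^{-1}-uu^T$. Linearizing the middle expression of (B.1) gives, on the same event,

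$$
\begin{aligned}
(2\ln2)\,|\delta L_\varepsilon(x,j)-\delta L_\varepsilon^\infty(x,j)|\le{}&\big(\|u\|^2+\|\Psi^{-1}\Sigma_j\Psi^{-1}\|_F\big)\,\|\hat\Sigma_j-\Sigma_j\|_F\\
&+2\|u\|\,\|\hat\mu_j-\mu_j\|+\frac{2|\hat\pi_j-\pi_j|}{\pi_j}+O(m^{-1}).
\end{aligned}
$$

The three estimation errors have the same coefficients as in [8, (B.16)], except that the additional term $\sqrt n\,\|\Psi^{-1/2}\|_F^2$ in the first coefficient is no longer needed.

## Appendix C. Proof of Proposition 3.3.

Inequality (A.1) holds for every $\varepsilon>0$, and the models $\hat\theta=(\hat\mu,\hat\Sigma)$ and $\theta'=(\mu',\Sigma')$ do not depend on $\varepsilon$. Work on the event of probability one from Appendix A, and add $n\ln\lambda$ throughout (A.1). The function

$$
\ell(x\,|\,a,S)+n\ln\lambda=-2\mathcal L_G(x\,|\,a,S+\lambda I)-\operatorname{tr}\big(S(S+\lambda I)^{-1}\big)-n\ln(2\pi)
$$

extends continuously to $(a,S,\lambda)=(\mu_j,\Sigma_j,0)$, because $\Sigma_j\succ0$. Both outer terms therefore tend to $-2\mathcal L_G(x\,|\,\mu_j,\Sigma_j)-n-n\ln(2\pi)$.

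The function $t\mapsto\ln(1+t^2/\varepsilon^2)$ is $(1/\varepsilon)$-Lipschitz, and $\mu'-\hat\mu=(x-\hat\mu)/(|\mathcal X_j|+1)$. Hence

$$
|G(\theta')-G(\hat\theta)|\le(n+1)\left|\ln\frac{\det(\Sigma'+\lambda I)}{\det(\hat\Sigma+\lambda I)}\right|+\frac{n\,\|x-\hat\mu\|}{(|\mathcal X_j|+1)\,\varepsilon}.
$$

Both determinants tend to $\det\Sigma_j>0$, and $|\mathcal X_j|\,\varepsilon\sim\pi_jm\varepsilon\to\infty$, so the right side tends to zero. It follows that

$$
(2\ln2)\,\delta L_\varepsilon(x,j)+n\ln(2\pi e\lambda)\;\longrightarrow\;-2\big[\mathcal L_G(x\,|\,\mu_j,\Sigma_j)+\ln\pi_j\big].
$$

The term $n\ln(2\pi e\lambda)$ is the same for all classes, so the statement about labels follows as in Appendix A. □
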